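# Approximating the Chvátal closures of the precedence-constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lifted cover inequalities of Park and Park are Chvátal cuts for the precedence-constrained knapsack problem. We show that one small linear program is nearly as strong as all Chvátal cuts together. For $n$ items, capacity $b$ and $0<\varepsilon\le1$, a randomized procedure builds a relaxation of size $(nb)^{O(1/\varepsilon)}$ that lies inside $1+\varepsilon$ times the first Chvátal closure. The guarantee holds for profits of either sign, and every cover inequality lifted on its predecessors by Park and Park's procedure is satisfied exactly. For arbitrary weights, size $n^{O((\log n)/\varepsilon)}$ suffices. An exponent of order $1/\varepsilon$ is necessary even when all weights are 0 or 1. For nonnegative profits, we also approximate the $t$-th closure within $1+\varepsilon$ by an explicit relaxation of size $n^{O((t/\varepsilon)^3\log^2(n/\varepsilon))}$.

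*Keywords:* Knapsack problem; Precedence constraints; Chvátal closure; Cover inequality; Extended formulation

## 1. Introduction

Let $\preceq$ be a partial order on $N=\{1,\dots,n\}$. Item $i$ has a nonnegative integer weight $a_i$ and a profit $w_i$ of either sign, and the capacity $b$ is a positive integer. The precedence-constrained knapsack problem is

$$
\begin{aligned}
\text{(PK)}\qquad \max\quad & wx\\
\text{s.t.}\quad & ax\le b,\\
& x_i\ge x_j\quad\text{if } i\preceq j,\\
& x\in\{0,1\}^n .
\end{aligned}
$$

It is strongly NP-hard [13], and it is a common substructure of larger integer programs.

Boyd [8] studied the integer hull $P_I$ of (PK). Park and Park [18] gave a combinatorial method, called Procedure A, that lifts a cover inequality on the predecessors of the cover. They found the best lifting order for a given cover, and they proved that the lifted inequalities cut off every fractional vertex of the linear relaxation. Separation is NP-hard in general, so they left the choice of cover to heuristics. Later work added further inequalities and separation methods [7, 11, 16].

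We ask how much of the strength of such cuts can be obtained efficiently, with a guarantee. The inequalities of Procedure A are Chvátal cuts, so we aim at the entire first Chvátal closure $P^1$, and then at the iterated closures $P^t$.

Closures can be approximated for monotone problems. Bienstock and Zuckerberg [6] did this for set covering, and Fiorini, Huynh and Weltge [12] simplified and extended their result. For packing problems, Mastrolilli [17] gave a semidefinite relaxation. Eisenbrand, Fiorini, Rohwedder and Wei [10] recently gave a linear one, of size $(mn)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ for the first closure of $m$ packing constraints.

The packing results rest on cuts having nonnegative coefficients, so that a feasible solution contains few items from a cut with small right-hand side. This fails for (PK). A cut with right-hand side zero can involve many chosen items whose coefficients cancel, and scaling a point never repairs a violation of it. The first closure is also much stronger here. It improves a packing relaxation with feasible unit vectors by a factor of at most 2 [10]. For (PK) the factor can be $\Omega(n/\log n)$ with nonnegative profits, and infinite with signed profits (Example 3.5).

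We prove three results.

1. There is a polytope $Q$ with $P_I\subseteq Q\subseteq(1+\varepsilon)P^1$ and an extended formulation of size $\min\{(nb)^{O(1/\varepsilon)},\,n^{O((\log n)/\varepsilon)}\}$. It satisfies all inequalities of Procedure A (Theorem 4.3). For fixed $\varepsilon$ and polynomially bounded $b$, it can be built in randomized polynomial time.
2. For nonnegative profits and arbitrary weights, a relaxation of quasi-polynomial size approximates $P^t$ within any fixed factor $1+\varepsilon$, even when $t$ is polylogarithmic in $n$ (Theorem 5.3).
3. Size $n^{\Omega(1/\varepsilon)}$ is necessary in the first result (Theorem 6.1).

The main idea is to set a random set of variables to zero. A given feasible solution survives this with inverse polynomial probability. Except with a still smaller probability, a given Chvátal cut with small right-hand side comes within a few units of being implied by the precedence constraints. A few cover disjunctions then close the gap.

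Section 2 fixes notation, and Section 3 treats cover disjunctions. Section 4 gives the random deletion procedure and proves the first result. Section 5 deals with higher closures, Section 6 with the lower bound, and Section 7 with open questions.

## 2. Notations and definitions

An *ideal* is a subset of $N$ that contains all predecessors of its members. It is *feasible* if its weight is at most $b$. We write $\chi^I$ for the characteristic vector of $I$, and $\alpha(I)=\sum_{i\in I}\alpha_i$. Table 1 lists the other symbols.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $T(C)$, $T(i)$ | the smallest ideal containing the set $C$, or the item $i$ |
| $\mathcal O$ | $\{x\in[0,1]^n: x_i\ge x_j\text{ if }i\preceq j\}$ |
| $\mathcal O_X$ | the face $\{x\in\mathcal O:x_i=0\text{ for all }i\in X\}$ |
| $P_{LP}$ | $\{x\in\mathcal O:ax\le b\}$ |
| $P_I$ | the convex hull of the characteristic vectors of feasible ideals |

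The vertices of $\mathcal O_X$ are the characteristic vectors of the ideals disjoint from $X$. As in [18], we assume that every $T(i)$ is feasible, so $a(N)\le nb$. If $a(N)\le b$, then $P_{LP}=P_I$ and there is nothing to prove. We therefore take $a(N)>b$, which implies $n\ge2$.

An inequality $\alpha x\le\beta$ is *integral* if $\alpha\in\mathbb Z^n$ and $\beta\in\mathbb Z$. It is *valid* if it holds on $P_I$. Since $0\in P_I$, a valid inequality has $\beta\ge0$.

A *Chvátal cut* of a rational polytope $K$ is an inequality $\alpha x\le\lfloor\max_{y\in K}\alpha y\rfloor$ with $\alpha\in\mathbb Z^n$. These cuts define the closure $K'$, and finitely many of them suffice [19]. Put $P^0=P_{LP}$ and $P^t=(P^{t-1})'$.

An *extended formulation* of a polytope is a linear system that projects onto it. Its *size* is the total number of variables and constraints.

A *monotone formula* is built from variables with binary gates $\wedge$ and $\vee$. Its size is its number of leaves. Fix a monotone formula $\varphi_0(\xi_1,\dots,\xi_n)$ that is true exactly when

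$$\sum_{i\in N}a_i\xi_i\ge a(N)-b .$$

Here $\xi_i=1$ means that item $i$ is left out. Let $F$ be the size of $\varphi_0$. We use two known bounds.

- The sorting networks of [1] give, in polynomial time, a monotone formula of size $W^{O(1)}$ for "at least $q$ of $W$ variables are true". Repeating $\xi_i$ a total of $a_i$ times gives $F=(nb)^{O(1)}$.
- For arbitrary nonnegative weights one can take $F=n^{O(\log n)}$ [4].

## 3. A formulation for the lifted cover inequalities

For $\alpha\in\mathbb Z^n$ and $X\subseteq N$, define

$$f_\alpha(X)=\max\{\alpha(I): I\text{ is an ideal},\ I\cap X=\emptyset\}=\max_{x\in\mathcal O_X}\alpha x .$$

This is a nonnegative integer, and it does not increase when $X$ grows.

The ideals disjoint from $X$ are closed under union and intersection, and $\alpha(I\cap J)+\alpha(I\cup J)=\alpha(I)+\alpha(J)$. Hence the maximizers are closed under intersection. Let $I_X$ be the least one.

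**Lemma 3.1.** *Let $\alpha x\le\beta$ be integral and valid, and suppose that $f_\alpha(X)>\beta$. Then $a(I_X)>b$, and $f_\alpha(X\cup\{i\})\le f_\alpha(X)-1$ for every $i\in I_X$.*

**Proof.** The ideal $I_X$ violates a valid inequality, so it is infeasible. An item of $I_X$ belongs to every maximizer, so forbidding it lowers the integer optimum. □

We use the operator of Fiorini, Huynh and Weltge [12]; see also [3]. Let $\varphi$ be a monotone formula in $\xi_1,\dots,\xi_\nu$, and let $K_1,\dots,K_\nu\subseteq[0,1]^n$ be polytopes. Define $\varphi[K_1,\dots,K_\nu]$ by replacing $\xi_k$ with $K_k$, each $\wedge$ with intersection, and each $\vee$ with the convex hull of the union. The next lemma is essentially theirs.

**Lemma 3.2.** *Let $K=\varphi[K_1,\dots,K_\nu]$.*

*(a) If $\varphi$ is true when the true variables are those with $x\in K_k$, then $x\in K$.*

*(b) If $\varphi$ is false when the false variables are those indexed by $G$, then $K\subseteq\operatorname{conv}\bigcup_{k\in G}K_k$.*

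*(c) From formulations of size at most $\sigma$ for the $K_k$, one obtains in polynomial time a formulation of $K$ of size $O(\sigma\cdot\operatorname{size}(\varphi))$.*

**Proof.** For (a), induction shows that the polytope of every true subformula contains $x$.

For (b), the polytope of every false subformula lies in the stated convex hull, again by induction. A false leaf has its index in $G$, a false conjunction has a false argument, and both arguments of a false disjunction are false.

For (c), combine the two systems at a conjunction, and use Balas' formulation [2] at a disjunction. We include $0\le x\le1$ in every system, so that this is correct for empty polytopes too. Each gate adds $O(n)$ to the size, and $\sigma\ge n$. □

Now define

$$D_0=P_{LP},\qquad D_r=\varphi_0\bigl[D_{r-1}\cap\mathcal O_{\{1\}},\dots,D_{r-1}\cap\mathcal O_{\{n\}}\bigr].$$

Lemma 3.2 gives $P_I\subseteq D_r\subseteq D_{r-1}$. For $r\ge1$, it also gives a formulation of $D_r$ of size $(nF)^{O(r)}$.

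**Proposition 3.3.** *Let $\alpha x\le\beta$ be integral and valid. If $f_\alpha(X)\le\beta+r$, then the inequality holds on $D_r\cap\mathcal O_X$.*

**Proof.** We use induction on $r$. If $f_\alpha(X)\le\beta$, the inequality holds on all of $\mathcal O_X$. This covers $r=0$.

Otherwise $a(I_X)>b$. So $\varphi_0$ is false when the false variables are those of $I_X$, and

$$D_r\subseteq\operatorname{conv}\bigcup_{i\in I_X}\bigl(D_{r-1}\cap\mathcal O_{\{i\}}\bigr).$$

Write $x\in D_r\cap\mathcal O_X$ as such a convex combination. Each point with a positive multiplier vanishes on $X$, so it lies in $D_{r-1}\cap\mathcal O_{X\cup\{i\}}$ for some $i\in I_X$. By Lemma 3.1, $f_\alpha(X\cup\{i\})\le\beta+r-1$, and the induction hypothesis applies. □

An *induced cover* is a set $C$ of pairwise incomparable items with $a(T(C))>b$. For each admissible lifting order, Procedure A returns a valid integral inequality

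$$x(C)-\sum_{i\in T(C)\setminus C}\gamma_ix_i\le\omega(C)-1. \tag{1}$$

Here $\omega(C)$ counts the components of $C$ when items with a common predecessor are joined. The maximum of the left side over ideals is $\omega(C)$, and only ideals containing $T(C)$ attain it [18, Theorem 4.3 and Proposition 5.1].

**Corollary 3.4.** *For every induced cover and every admissible lifting order, (1) holds on $P^1$ and on $D_1$.*

**Proof.** Over $\mathcal O$, the left side reaches $\omega(C)$ only at points equal to 1 on $T(C)$. These points are outside $P_{LP}$, so rounding down the maximum over $P_{LP}$ gives (1). For $D_1$, apply Proposition 3.3 with $X=\emptyset$ and $r=1$. □

Thus, for polynomially bounded $b$, separation over $D_1$ takes polynomial time. It finds a violated valid inequality whenever some inequality (1) is violated.

**Example 3.5.** Take a complete binary tree of height $h$ in which parents precede children. The root has weight 0, a node at depth $k\ge1$ has weight $2^{h-k}$, and $b=2^h-1$.

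Two siblings $i,j$ with parent $u$ form an induced cover, and (1) reads $x_i+x_j-x_u\le0$. Hence the leaf variables sum to at most 1 on $P^1$. On the other hand, $P_{LP}$ contains the constant vector $b/(h2^h)$, whose leaf variables sum to $b/h=\Omega(n/\log n)$. The objective $x_i+x_j-x_u$ has a positive maximum on $P_{LP}$ and maximum zero on $P^1$.

## 4. Deletion procedure

For a general Chvátal cut, $f_\alpha(\emptyset)-\beta$ need not be bounded, even when $\beta=0$. We reduce it by deleting items at random.

For $s\ge0$, let $R_s$ contain each item $i$ independently with probability $1-e^{-sa_i/b}$. Every feasible ideal $S$ satisfies

$$\Pr[R_s\cap S=\emptyset]=e^{-sa(S)/b}\ge e^{-s}. \tag{2}$$

The next estimate is modeled on the analysis of random contraction and random sampling in graphs and matroids [14, 15].

**Lemma 4.1.** *Let $\alpha x\le\beta$ be integral and valid. Suppose that $\alpha x\le B$ on $P_{LP}\cap\mathcal O_X$, where $B>0$. Then, for every integer $q>\beta$,*

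$$\Pr[f_\alpha(X\cup R_s)\ge q]\le\left(\frac{eBn}{q}\,e^{-s/B}\right)^{q}.$$

**Proof.** Write $f=f_\alpha$. We may assume $f(X)\ge q$, since otherwise the probability is zero.

Consider any $Y\supseteq X$ with $f(Y)\ge q$. By Lemma 3.1, $a(I_Y)>b$. The point $(b/a(I_Y))\chi^{I_Y}$ therefore belongs to $P_{LP}\cap\mathcal O_X$. Its value is at most $B$, so

$$\frac{a(I_Y)}{b}\ge\frac{f(Y)}{B}. \tag{3}$$

In particular, $f(X)\le Bn$.

Give item $i$ an independent exponential clock of rate $a_i/b$, and let $R_s$ be the set of items whose clocks have rung by time $s$. Then $Y_s=X\cup R_s$ is a finite Markov chain. Put $g(Y)=\binom{f(Y)}{q}$.

Adding an item never increases $g$. If $f(Y)\ge q$ and $i\in I_Y$, then Lemma 3.1 gives

$$g(Y\cup\{i\})\le\binom{f(Y)-1}{q}=\Bigl(1-\frac{q}{f(Y)}\Bigr)g(Y).$$

Together with (3), this yields

$$\sum_{i\notin Y}\frac{a_i}{b}\bigl(g(Y\cup\{i\})-g(Y)\bigr)\le-\frac{a(I_Y)}{b}\cdot\frac{q}{f(Y)}\,g(Y)\le-\frac qB\,g(Y).$$

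If $f(Y)<q$, the first and last expressions are both zero. Hence $\frac{d}{ds}\mathbb E\,g(Y_s)\le-(q/B)\,\mathbb E\,g(Y_s)$, and

$$\mathbb E\,g(Y_s)\le\binom{f(X)}{q}e^{-qs/B}\le\left(\frac{eBn}{q}\right)^q e^{-qs/B}.$$

Finally, $f(Y_s)\ge q$ implies $g(Y_s)\ge1$. □

For $q=2B$ this probability decays like $e^{-2s}$, whereas the bound (2) decays only like $e^{-s}$. In a large sample, the sets that spare a given solution therefore outnumber the sets that fail for a given cut. A threshold formula turns this difference into exact validity.

**Procedure D** (input: an integer $B\ge1$)

*Step 1.* Set $\pi=\frac14(2n)^{-2B}$, $s=\ln(1/\pi)$ and $\nu=24n^2/\pi$. Draw independent copies $R^1,\dots,R^\nu$ of $R_s$.

*Step 2.* Build a monotone formula $\psi$ of size $\nu^{O(1)}$ that is true exactly when at least $12n^2$ of its $\nu$ variables are true.

*Step 3.* Output $Q_B=\psi\bigl[D_{2B}\cap\mathcal O_{R^1},\dots,D_{2B}\cap\mathcal O_{R^\nu}\bigr]$.

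By Lemma 3.2, $Q_B\subseteq D_{2B}\subseteq P_{LP}$, and $Q_B$ has a formulation of size $(nF)^{O(B)}$. Given $\varphi_0$, the running time is polynomial in this bound and the input length.

**Theorem 4.2.** *With probability at least $1-2^{-n}$, the polytope $Q_B$ contains $P_I$ and simultaneously satisfies all valid integral inequalities $\alpha x\le\beta$ with $\max_{x\in P_{LP}}\alpha x\le B$.*

**Proof.** Fix a feasible ideal $S$. By (2), the expected number of samples disjoint from $S$ is at least $\nu\pi=24n^2$. By Chernoff's bound, fewer than $12n^2$ samples are disjoint from $S$ with probability at most $e^{-3n^2}$.

Next fix an inequality as in the statement. We may assume $\beta<B$, since otherwise it holds on $P_{LP}$. Call a set $R$ *bad* for $\alpha$ if $f_\alpha(R)\ge2B$. Lemma 4.1, with $X=\emptyset$ and $q=2B$, shows that a sample is bad with probability at most $(en/2)^{2B}\pi^2\le\pi/4$. So the expected number of bad samples is at most $6n^2$. The probability of $12n^2$ or more is at most $e^{-2n^2}$.

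Which sets are bad depends only on the family $\{I\subseteq N:\alpha(I)\ge2B\}$. This family is determined by the cell containing $\alpha$ in the arrangement of the $2^n-1$ hyperplanes $\alpha(I)=2B-\frac12$, $I\ne\emptyset$. The arrangement lies in $\mathbb R^n$, so it has at most $2^{n^2}$ cells.

By a union bound, both of the following hold except with probability $2^ne^{-3n^2}+2^{n^2}e^{-2n^2}\le2^{-n-1}$:

1. Every feasible ideal is disjoint from at least $12n^2$ samples.
2. Every inequality under consideration has fewer than $12n^2$ bad samples.

The remaining $2^{-n-1}$ allows for rounding the sampling probabilities to $O(n+\log\nu)$ bits.

Property 1 and Lemma 3.2(a) give $P_I\subseteq Q_B$. For a given inequality, let $G$ index the samples that are not bad. Property 2 and Lemma 3.2(b) give

$$Q_B\subseteq\operatorname{conv}\bigcup_{k\in G}\bigl(D_{2B}\cap\mathcal O_{R^k}\bigr).$$

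For $k\in G$ we have $f_\alpha(R^k)<2B\le\beta+2B$. By Proposition 3.3, the inequality holds on every polytope in this union. □

**Theorem 4.3.** *For every instance of (PK) and $0<\varepsilon\le1$, there is a polytope $Q$ with*

$$P_I\subseteq Q\subseteq(1+\varepsilon)P^1$$

*that satisfies all inequalities (1) and has a formulation of size $(nF)^{O(1/\varepsilon)}$. Procedure D finds one with probability at least $1-2^{-n}$. For every $w\in\mathbb R^n$,*

$$\max_{x\in P_I}wx\le\max_{x\in Q}wx\le(1+\varepsilon)\max_{x\in P^1}wx .$$

**Proof.** Take $Q=Q_B$ as in Theorem 4.2, with $B=\lceil1/\varepsilon\rceil$. Since $Q\subseteq D_1$, it satisfies (1).

Let $\alpha x\le\beta$ be a Chvátal cut of $P_{LP}$, so that $\alpha x<\beta+1$ on $P_{LP}$. If $\beta\le B-1$, the cut holds on $Q$ by Theorem 4.2. If $\beta\ge B$, then $\alpha x<\beta+1\le(1+\varepsilon)\beta$ on $Q$. As $\beta\ge0$, in both cases $x/(1+\varepsilon)$ satisfies the cut for every $x\in Q$. □

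The two bounds on $F$ in Section 2 give the sizes announced in the introduction.

## 5. Closures of higher rank

Fix an integer $t\ge1$ and $0<\varepsilon<1$, and set

$$p=\left\lceil\frac{3t}{\varepsilon}\right\rceil,\quad B=3p,\quad \delta=\frac{\varepsilon}{3n^{t+1}},\quad s=B\ln\frac{eBn}{\delta},\quad \eta=\frac{\varepsilon}{3ts}.$$

Then $1/\eta=O(t^3\varepsilon^{-2}\log(n/\varepsilon))$.

We first show that $t$ rounds of cuts change little when every item, together with its predecessors, is light. The division into small and large right-hand sides follows [6, 17].

**Proposition 5.1.** *Consider an instance with at most $n$ items in which $a(T(j))\le\eta b$ for all $j$. For every $x\in P_{LP}$ there is $y\in P^t$ with $(1-\varepsilon)x\le y\le x$.*

**Proof.** For $k=1,\dots,t$, choose a finite set $\mathcal A_k$ of Chvátal cuts of $P^{k-1}$ that defines $P^k$. Call a cut *small* if $\beta<p$. Let $L_k$ be the set of points of $P_{LP}$ satisfying the small cuts of $\mathcal A_1,\dots,\mathcal A_k$, and put $\theta=p/(p+1)$.

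We claim that

$$\theta^kL_k\subseteq P^k. \tag{4}$$

This is clear for $k=0$. Let $u\in L_k$, so that $\theta^{k-1}u\in P^{k-1}$ by induction. A small cut of $\mathcal A_k$ holds at $u$ and at 0, and hence at $\theta^ku$. For any other cut of $\mathcal A_k$, we have $\alpha(\theta^ku)<\theta(\beta+1)\le\beta$. This proves (4).

Let $\alpha x\le\beta$ be a small cut of $\mathcal A_k$. By (4) and $p\ge t$, the maximum of its left side over $L_{k-1}$ is at most $\theta^{-t}p\le B$. This linear program has an optimal dual solution with at most $n$ nonzero entries. So the bound $B$ already follows from $P_{LP}$ and at most $n$ small cuts of earlier rounds. Call these cuts its *parents*.

Let $X_0=\emptyset$, and obtain $X_k$ by adding an independent copy of $R_s$ to $X_{k-1}$. We show by induction that each small cut of $\mathcal A_1,\dots,\mathcal A_k$ fails to hold on $\mathcal O_{X_k}$ with probability at most

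$$\delta_k=\delta(1+n+\dots+n^{k-1}),\qquad \delta_0=0 .$$

For cuts of earlier rounds this follows from $X_k\supseteq X_{k-1}$. For a small cut of $\mathcal A_k$, all parents hold on $\mathcal O_{X_{k-1}}$ with probability at least $1-n\delta_{k-1}$. Conditional on any such $X_{k-1}$, Lemma 4.1 applies with $q=\beta+1$ and bounds the probability of failure by $(\delta/q)^q\le\delta$. The total is $n\delta_{k-1}+\delta=\delta_k$, as required. Note that $\delta_t\le n^t\delta$.

Now fix $x\in P_{LP}$, and let $Z=\{z:(1-2\varepsilon/3)x\le z\le x\}$. Suppose that $Z$ does not meet $L_t$. Then some $w$ satisfies

$$\min_{z\in Z}wz>v:=\max_{u\in L_t}wu\ge0 .$$

The bound $v$ follows from $P_{LP}$ and at most $n$ small cuts. Let $\mathcal E$ be the event that all these cuts hold on $\mathcal O_{X_t}$. It fails with probability at most $n^{t+1}\delta=\varepsilon/3$.

Define a random vector $\tilde x$ by setting $\tilde x_j=x_j$ if $\mathcal E$ occurs and $T(j)\cap X_t=\emptyset$, and $\tilde x_j=0$ otherwise. On $\mathcal E$, the vector $\tilde x$ lies in $P_{LP}\cap\mathcal O_{X_t}$, so $w\tilde x\le v$. Outside $\mathcal E$ it is zero, and the same bound holds. Also,

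$$\Pr[T(j)\cap X_t\ne\emptyset]\le ts\,a(T(j))/b\le\varepsilon/3 .$$

Thus the expectation of $\tilde x$ lies in $Z$ and has value at most $v$, a contradiction.

Take $z\in Z\cap L_t$ and $y=\theta^tz$. Then $y\in P^t$ by (4). Since $\theta^t\ge1-\varepsilon/3$, we get $(1-\varepsilon)x\le y\le x$. □

We reduce a general instance to this case by enumerating a few items, as is customary for the ordinary knapsack problem (see, for example, [5]).

For a feasible ideal $H$, put $b_H=b-a(H)$. Call item $j$ *heavy for $H$* if $a(T(j)\setminus H)>\eta b_H$. Successors of heavy items are heavy, and members of $H$ are not. Let

$$\ell=\left\lceil\frac{\ln(2n)}{\varepsilon\eta}\right\rceil,$$

and let $\mathcal H$ be the family of feasible ideals $T(C)$ with $|C|\le\ell$.

**Lemma 5.2.** *For every feasible ideal $S$, there is a probability distribution on $\{H\in\mathcal H:H\subseteq S\}$ under which each $j\in S$ is heavy with probability at most $\varepsilon$.*

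**Proof.** We may assume $S\ne\emptyset$. By the minimax theorem, it suffices to fix a distribution $\mu$ on $S$ and find one $H$ whose heavy items have $\mu$-measure at most $\varepsilon$.

Call $i\in S$ *popular* if $\mu(\{j\in S:i\preceq j\})>\varepsilon\eta$. Let $C$ consist of $\ell$ independent draws from $\mu$. The probability that $T(C)$ misses some popular item is at most $ne^{-\varepsilon\eta\ell}\le1/2$. So some $H=T(C)\subseteq S$ contains all popular items. For this $H$,

$$\sum_{j\in S}\mu(j)\,a(T(j)\setminus H)\le\varepsilon\eta\,a(S\setminus H)\le\varepsilon\eta\,b_H .$$

If $b_H>0$, Markov's inequality finishes the proof. If $b_H=0$, then $a(S\setminus H)=0$, and no item of $S$ is heavy. □

Let $P_H=\{x\in P_{LP}:x_i=1\text{ for all }i\in H\}$. Consider the linear system

$$
\begin{aligned}
&x=\sum_{H\in\mathcal H}x^H,\qquad \sum_{H\in\mathcal H}\lambda_H=1,\\
&\lambda_H\ge0,\quad x^H\in\lambda_HP_H &&(H\in\mathcal H),\\
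&\sum_{H:\ j\text{ heavy for }H}x^H_j\le\varepsilon x_j &&(j\in N).
\end{aligned} \tag{5}
$$

**Theorem 5.3.** *For every instance of (PK), every $t\ge1$ and $0<\varepsilon\le1$, there is an explicit polytope $Q\supseteq P_I$ with a formulation of size*

$$n^{O((t/\varepsilon)^3\log^2(n/\varepsilon))}$$

*such that every $x\in Q$ admits a point $y\in P^t$ with $x/(1+\varepsilon)\le y\le x$. In particular, $\max_Qwx\le(1+\varepsilon)\max_{P^t}wx$ for every $w\ge0$.*

**Proof.** We show that the projection $Q$ of (5) has this property with $(1-\varepsilon)^2$ in place of $1/(1+\varepsilon)$. Running the construction with $\varepsilon/4$ then proves the theorem. The size bound follows from $|\mathcal H|\le(n+1)^\ell$.

For a feasible ideal $S$, take $\lambda$ from Lemma 5.2 and $x^H=\lambda_H\chi^S$. This solves (5), so $P_I\subseteq Q$.

Conversely, take a solution of (5). Obtain $\bar x^H$ from $x^H$ by setting to zero the coordinates that are heavy for $H$. The last constraint gives

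$$(1-\varepsilon)x\le\sum_H\bar x^H\le x .$$

Fix $H$ with $\lambda_H>0$. Consider the instance with capacity $b_H$ on the items outside $H$ that are not heavy. Let $K_H$ be its linear relaxation, extended by ones on $H$ and zeros on the heavy items. Then $\bar x^H/\lambda_H\in K_H\subseteq P_{LP}$, so the $t$-th closure of $K_H$ lies in $P^t$.

If $b_H>0$, Proposition 5.1 applies to this instance. If $b_H=0$, all its weights are zero and $K_H$ is integral. In either case there is $y^H\in P^t$ with

$$(1-\varepsilon)\bar x^H\le\lambda_Hy^H\le\bar x^H .$$

The point $y=\sum_H\lambda_Hy^H$ belongs to $P^t$ and satisfies $(1-\varepsilon)^2x\le y\le x$. □

## 6. A lower bound on the size

Let $\mathrm{MAT}_m$ be the matching polytope of the complete graph on $m$ vertices. Sinha [20, Theorem 1.2] proved that there is a constant $0<c<1$ with the following property. If $2/m\le\varepsilon\le1$ and $\mathrm{MAT}_m\subseteq K\subseteq(1+\varepsilon)\mathrm{MAT}_m$, then every extended formulation of $K$ has at least $\binom{m}{\lfloor c/\varepsilon\rfloor}$ inequalities.

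Define an instance $\mathrm{PK}(m,k)$ whose $n=m(m+1)/2$ items are the vertices and edges of this graph. Vertices have weight 1 and edges have weight 0. Each edge is preceded by its two ends, and $b=2k+1$.

For a matching $M$, every $x\in P_{LP}$ satisfies $2x(M)\le2k+1$. Hence

$$x(M)\le k \tag{6}$$

holds on $P^1$.

**Theorem 6.1.** *Let $m\ge7$ and $2/m\le\varepsilon\le1$. For some $1\le k\le\lceil1/(2\varepsilon)\rceil$, every polytope $Q$ with $P_I\subseteq Q\subseteq(1+\varepsilon)P^1$ for $\mathrm{PK}(m,k)$ requires a formulation of size*

$$\Omega\left(\varepsilon\binom{m}{\lfloor c/\varepsilon\rfloor}\right).$$

*This is $n^{\Omega(1/\varepsilon)}$ for fixed small $\varepsilon$, and $2^{\Omega(\sqrt n)}$ for $\varepsilon=2/m$.*

**Proof.** Put $r=\lceil1/(2\varepsilon)\rceil$. Suppose that, for each $k=1,\dots,r$, such a polytope $Q^{(k)}$ has a formulation of size at most $\sigma$. Let $K$ consist of the nonnegative edge vectors $y$ that have total at most 1 at each vertex and satisfy

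$$\sum_ey_ex_e\le(1+\varepsilon)k\qquad\text{for all }x\in Q^{(k)},\ k=1,\dots,r .$$

Linear programming duality gives a formulation of $K$ of size $O(r\sigma)$. By (6), $K$ contains every matching.

Let $y\in K$, and let $U$ be a set of $2k+1$ vertices with edge set $E(U)$, where $k\ge1$. If $k\le r$, then $U\cup E(U)$ is feasible in $\mathrm{PK}(m,k)$, so $y(E(U))\le(1+\varepsilon)k$. If $k>r$, the vertex constraints give $y(E(U))\le k+\frac12\le(1+\varepsilon)k$.

Nonnegativity, the vertex constraints and the inequalities $y(E(U))\le k$ describe $\mathrm{MAT}_m$ [9]. Hence $K\subseteq(1+\varepsilon)\mathrm{MAT}_m$, and Sinha's theorem applies. □

For $|M|>k$, inequality (6) is itself a lifted cover inequality. Any $k+1$ edges of $M$ form an induced cover $C$, and exact sequential lifting gives each remaining edge of $M$ the coefficient 1. The proof uses $P^1$ only through (6). So the polynomial formulation of Corollary 3.4 has no counterpart for exact lifting on variables outside $T(C)$, even with weights 0 and 1.

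## 7. Concluding remarks

For polynomially bounded capacity and fixed small $\varepsilon$, Theorems 4.3 and 6.1 show that $n^{\Theta(1/\varepsilon)}$ is the worst-case size needed to approximate the first Chvátal closure of (PK). As in [10, 17], the relaxations contain the integer hull but need not contain the closure, so their bounds can be better than the closure bound. The constants inherited from sorting networks are large, and we make no claim of practical efficiency.

Two questions remain for fixed $t\ge2$. We do not know whether Theorem 5.3 can be achieved in polynomial size. We also do not know whether a formulation of quasi-polynomial size can satisfy $P_I\subseteq Q\subseteq(1+\varepsilon)P^t$, which would give a multiplicative guarantee for signed profits.
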